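# Hybrid Methods for Mappings of Asymptotically Quasi-Nonexpansive Type: A Counterexample and a Short Proof of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puturong asserted that two hybrid methods converge strongly for uniformly $L$-Lipschitzian mappings of asymptotically quasi-nonexpansive type. We show that these assertions cannot be proved at their stated strength, because both are false for every $L>1$. In our example the mapping is quasi-nonexpansive and has exactly one fixed point, while the iterates converge weakly to a different point. We also give one short proof of two corrected versions. It applies to uniformly Lipschitzian self-mappings of a bounded closed convex subset of a Hilbert space that have a fixed point and whose quasi-nonexpansiveness errors tend uniformly to zero. Strong convergence then holds if $I-T$ is demiclosed at zero, or if the algorithm retains all its earlier half-spaces. In particular, the original assertions are true for $L\le 1$.

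**Keywords:** Asymptotically quasi-nonexpansive type, Hybrid method, Demiclosedness, Counterexample

## 1. Introduction

Let $H$ be a real Hilbert space, and write $F(T)$ for the fixed point set of a mapping $T$. Our standing assumptions are as follows.

**(S)** The set $C\subset H$ is bounded, closed and convex. The mapping $T:C\to C$ has a fixed point and is *uniformly $L$-Lipschitzian*:

$$\|T^nx-T^ny\|\le L\|x-y\|\qquad(x,y\in C,\ n\ge1). \tag{1}$$

The nonnegative numbers

$$G_n=\sup\{\|T^nx-p\|-\|x-p\| : x\in C,\ p\in F(T)\} \tag{2}$$

tend to zero. Here $T^0=I$, so $G_0=0$.

Such a mapping is of asymptotically quasi-nonexpansive type. It is *quasi-nonexpansive* if all $G_n$ vanish. It is *asymptotically nonexpansive* if $L$ in (1) can be replaced by numbers $k_n\to1$. We call $I-T$ *demiclosed at zero* if $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$ imply $Tq=q$.

In 2003, Nakajo and Takahashi proved strong convergence of a hybrid projection method for nonexpansive mappings. The method goes back to Haugazeau (1968), and Bauschke and Combettes (2001) had reduced its convergence to showing that weak cluster points are fixed. Kim and Xu (2006) and Qin, Su and Shang (2008) adapted it to asymptotically nonexpansive mappings.

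Puturong then considered two schemes, which we write together. With $\theta_n=G_n^2+2G_n\operatorname{diam}C$ and $x_0\in C$, let

$$
\begin{aligned}
y_n&=\alpha_na_n+(1-\alpha_n)T^nz_n,\\
C_n&=\{v\in C:\|y_n-v\|^2\le\alpha_n\|a_n-v\|^2+(1-\alpha_n)(\|z_n-v\|^2+\theta_n)\},\\
Q_n&=\{v\in C:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
x_{n+1}&=P_{K_n}(x_0),\qquad K_n=C_n\cap Q_n.
\end{aligned}\tag{3}
$$

Here $P_K$ is the metric projection onto $K$, the parameters $\alpha_n,\beta_n$ lie in $(0,1)$, and one of the following holds:

- **Case I.** $a_n=x_n$ and $z_n=\beta_nx_n+(1-\beta_n)T^nx_n$, where $\beta_n\to1$ and $\alpha_n\le1-\delta$ for some $\delta\in(0,1)$.
- **Case II.** $a_n=x_0$ and $z_n=x_n$, where $\alpha_n\to0$.

Theorems 3.1 and 3.2 of that paper assert, in Cases I and II respectively, that (S) and $\sum G_n<\infty$ imply $x_n\to P_{F(T)}(x_0)$. The sets $C_n$ are displayed there with the squares expanded and with evident misprints. We take $C_n$ and $G_n$ as they are used in the proof, in inequality (14) of that paper, and the corresponding set in Case II.

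The last step of that proof applies Opial's property to obtain an inequality of the form $\ell<L\ell$ and declares a contradiction. There is none when $L>1$.

A second line of work uses nested sets, replacing $K_n$ in (3) by

$$K_n=C_0\cap C_1\cap\dots\cap C_n. \tag{4}$$

In 2008, Takahashi, Takeuchi and Kubota introduced this shrinking projection method. Su, Wang and Shang (2008) used a related monotone method to dispense with demiclosedness. For asymptotically quasi-nonexpansive classes, see Cholamjiak and Suantai (2009) and Qin and Wang (2012). In 2012, Bauschke, Chen and Wang treated the shrinking method by a direct Cauchy sequence argument. They also exhibited a quasi-nonexpansive $T$ for which $I-T$ is not demiclosed at zero. An example of that kind shows that the usual convergence criterion is unavailable, but it does not determine what the iterates of (3) do.

Our aim is to settle Puturong's assertions. Theorem 3.2 below refutes both for every $L>1$, so no proof at the original strength exists. We know of no earlier counterexample. Theorem 3.1 proves two corrected versions, and Corollary 3.1 recovers the original assertions for $L\le1$. The positive proof condenses ideas from the works above, for which we claim no novelty. It treats both cases at once and uses neither Opial's property, nor the Kadec–Klee property, nor convexity of $F(T)$, nor summability of $\{G_n\}$.

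## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Every sequence in a bounded closed convex subset of $H$ has a subsequence converging weakly to a point of that set, and the norm is weakly lower semicontinuous. We need two further textbook facts.

**Lemma 2.1** For $x,y\in H$ and $\lambda\in[0,1]$,

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.$$

**Lemma 2.2** Let $K\subset H$ be nonempty, closed and convex. Then $P_K$ is $1$-Lipschitzian. A point $z\in K$ equals $P_K(x)$ exactly when $\langle x-z,z-v\rangle\ge0$ for all $v\in K$.

## 3. Main Results

We first prove the corrected theorem and then construct the counterexample. Throughout, put $w_n=T^nz_n$. By Lemma 2.1,

$$C_n=\{v\in C:\|w_n-v\|^2\le\|z_n-v\|^2+\alpha_n\|a_n-w_n\|^2+\theta_n\}. \tag{5}$$

**Theorem 3.1** Assume (S) and either Case I or Case II. Suppose that

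(a) $\{x_n\}$ is generated by (3) and $I-T$ is demiclosed at zero, or

(b) $\{x_n\}$ is generated by (3) with $K_n$ replaced by (4).

Then $\{x_n\}$ is well defined and converges strongly to $P_{F(T)}(x_0)$, the unique point of $F(T)$ nearest to $x_0$.

**Proof** The terms $\|v\|^2$ cancel in (5), so $C_n$ is closed and convex. It contains $F(T)$, since $\|w_n-p\|\le\|z_n-p\|+G_n$ for $p\in F(T)$. We have $Q_0=C$, and Lemma 2.2 gives $K_{n-1}\subset Q_n$. By induction, either scheme is well defined and

$$F(T)\subset K_n\subset C_n\cap Q_n.$$

Put $r_n=\|x_0-x_n\|$. The definition of $Q_n$ gives

$$\|x_n-v\|^2\le\|x_0-v\|^2-r_n^2\qquad(v\in Q_n). \tag{6}$$

Taking $v=x_{n+1}$ shows that the bounded sequence $\{r_n\}$ increases to a limit $r$ and that $x_{n+1}-x_n\to0$. Also $z_n-x_n\to0$, because $C$ is bounded. Hence (5), with $v=x_{n+1}$, yields

$$\|w_n-x_n\|^2\le\alpha_n\|a_n-w_n\|^2+o(1).$$

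In both cases this forces $w_n-x_n\to0$. Since $Tw_n=T^{n+1}z_n$,

$$\|Tx_n-w_{n+1}\|\le L\|x_n-w_n\|+L\|z_n-z_{n+1}\|\to0,$$

and therefore $Tx_n-x_n\to0$.

Let $q$ be a weak cluster point of $\{x_n\}$. Under (a), $q\in F(T)$. Under (b), we have $x_m\in K_n\subset Q_n$ for $m>n$, so (6) gives $\|x_n-x_m\|^2\le r_m^2-r_n^2$. The sequence is then Cauchy, and $q\in F(T)$ by continuity.

Finally, $r\ge\|x_0-q\|$, so (6) gives

$$\limsup_n\|x_n-p\|^2\le\|x_0-p\|^2-\|x_0-q\|^2\qquad(p\in F(T)).$$

The choice $p=q$ shows that $x_n\to q$. The same inequality then shows that every other fixed point is strictly farther from $x_0$. ∎

**Corollary 3.1** Assume (S) and either Case I or Case II. If $T$ is asymptotically nonexpansive, in particular if $L\le1$, then the sequence (3) converges strongly to $P_{F(T)}(x_0)$.

**Proof** The required demiclosedness is known (see Lin, Tan and Xu, 1995), and we include the argument. Let $u_j\rightharpoonup q$ and $u_j-Tu_j\to0$, and put $\ell=\limsup_j\|u_j-q\|^2$. For fixed $m$, (1) gives $u_j-T^mu_j\to0$. Hence

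$$\ell+\|q-T^mq\|^2=\limsup_j\|u_j-T^mq\|^2=\limsup_j\|T^mu_j-T^mq\|^2\le k_m^2\ell.$$

Thus $T^mq\to q$, and $Tq=q$ by continuity. Apply Theorem 3.1(a). ∎

**Theorem 3.2** Let $L>1$ and $H=\mathbb R\oplus\ell^2$. There exist a bounded closed convex set $C\subset H$ containing $0$ and a uniformly $L$-Lipschitzian mapping $T:C\to C$ with the following properties.

(i) $T$ has exactly one fixed point, and $G_n=0$ for all $n$.

(ii) In each of Cases I and II there are admissible parameters for which the sequence (3), started at $x_0=0$, converges weakly to a point outside $F(T)$ and has no strongly convergent subsequence.

**Proof** We prescribe the iterates and then build a mapping that produces them. The device of moving through infinitely many dimensions in square-summable steps is familiar from Genel and Lindenstrauss (1975), Hundal (2004), and Bauschke and Tung (2026). The curve of quarter circles below follows Hundal.

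Fix $0<\kappa\le1/5$ with $1+45\kappa\le L$.

*Step 1. The intended iterates.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Define a $1$-Lipschitzian curve in the unit sphere by

$$\gamma(k\pi/2+s)=(\cos s)e_k+(\sin s)e_{k+1}\qquad(k=0,1,\dots,\ \ 0\le s\le\pi/2).$$

For $n\ge1$ put $g_n=\kappa\sqrt{1-1/n}\;\gamma(\log n)$. Each $g_n$ has finite support, and each coordinate is nonzero in only finitely many $g_n$. In particular, $g_n\rightharpoonup0$, while $\|g_n\|\to\kappa$. Since

$$\langle\gamma(\log(n+1)),\gamma(\log n)\rangle\ge1-\frac1{2n^2}\ge\sqrt{1-\frac1{n^2}}=\frac{\|g_n\|}{\|g_{n+1}\|},$$

we have

$$\langle g_{n+1}-g_n,g_n\rangle\ge0. \tag{7}$$

Put $\sigma_n=\langle g_{n+1}-g_n,g_{n+1}\rangle$. Expanding the squares and using (7), we get

$$\|g_{n+1}-g_n\|^2\le\sigma_n\le\|g_{n+1}\|^2-\|g_n\|^2=\frac{\kappa^2}{n(n+1)}\le2\sigma_n. \tag{8}$$

Next set

$$\eta_n=\frac{12}{(n+2)(n+3)},\qquad t_n=1-\eta_n,\qquad h_n=\frac{\eta_n}{n+4}.$$

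Then $t_1=0$, $t_n\uparrow1$, $t_{n+1}-t_n=2h_n$ and $\eta_{n+1}=(n+2)h_n$. Define

$$\xi_n=t_n(1,g_n),\qquad d_n=\eta_n(1,g_{n+1}),\qquad \omega_n=t_ng_n+\eta_ng_{n+1},$$

so that $\xi_n+d_n=(1,\omega_n)$. We shall arrange that $x_n=\xi_n$ and $w_n=\xi_n+d_n$.

We have $\omega_1=g_2$, and (7) gives $\|\omega_n\|\ge\|g_n\|$. Therefore

$$\kappa/2\le\|\omega_n\|\le\kappa\qquad(n\ge1). \tag{9}$$

Since $\xi_{n+1}-\xi_n=2h_n(1,g_{n+1})+t_n(0,g_{n+1}-g_n)$,

$$c_n:=\frac{\langle\xi_{n+1}-\xi_n,d_n\rangle}{\|d_n\|^2}=\frac2{n+4}+\frac{t_n\sigma_n}{\eta_n(1+\|g_{n+1}\|^2)}. \tag{10}$$

By (8), $\kappa^2/24\le\sigma_n/\eta_n\le\kappa^2$. As $c_1=2/5$ and $t_n\ge2/5$ for $n\ge2$, it follows that

$$\delta:=\frac{\kappa^2}{120}\le c_n\le\frac25+\kappa^2<\frac12. \tag{11}$$

*Step 2. The mapping.* For each $k$, choose $\lambda_k\in(0,1)$ so close to $1$ that $\lambda_k^{-n}\le1+h_n$ for each of the finitely many $n$ with $\langle\omega_n,e_k\rangle\ne0$. Let $A$ be the diagonal operator $Ae_k=\lambda_ke_k$. Then $\|A\|\le1$, and $A$ fixes only $0$. Since $\omega_n$ has finite support, $\rho_n=A^{-n}\omega_n-\omega_n$ is defined, and

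$$A^n(\omega_n+\rho_n)=\omega_n,\qquad\|\rho_n\|\le\kappa h_n. \tag{12}$$

Define $\Phi:[0,\infty)\to\ell^2$ as follows. For $n\ge1$, put

$$\Phi(t)=(1-t)g_{n+1}+\rho_n\qquad(t_n\le t\le t_n+h_n).$$

Interpolate affinely on each interval $[t_n+h_n,t_{n+1}]$, and put $\Phi(t)=0$ for $t\ge1$.

On $[t_n,t_n+h_n]$ the slope of $\Phi$ has norm at most $\kappa$. The interval $[t_n+h_n,t_{n+1}]$ has length $h_n$, and the increment of $\Phi$ across it is

$$\eta_{n+1}(g_{n+2}-g_{n+1})-h_ng_{n+1}+\rho_{n+1}-\rho_n.$$

By (8) and (12), this has norm at most $\big(\frac{n+2}{n+1}+3\big)\kappa h_n\le5\kappa h_n$. Also $\Phi(t)\to0$ as $t\uparrow1$. Hence $\Phi$ is $5\kappa$-Lipschitzian.

Now let

$$b=1+10\kappa^2,\qquad B=\{u\in\ell^2:\|u\|\le2\kappa\},\qquad C=[0,b]\times B,$$

and put $\psi(u)=\max\{1,\,b-20\kappa\|u\|\}$. For $x=(t,u)\in C$ define

$$Vx=P_B(u+\Phi(t)),\qquad Tx=\big(\max\{t,\psi(AVx)\},\ AVx\big).$$

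*Step 3. Properties of $T$.* The mapping $T$ sends $C$ into $[1,b]\times B$, and on that set $V(t,u)=u$. Since $\psi(Au)\ge\psi(u)$, induction gives

$$T^nx=\big(\max\{t,\psi(A^nVx)\},\ A^nVx\big)\qquad(n\ge1). \tag{13}$$

Let $x=(t,u)$ and $x'=(t',u')$ be points of $C$ at distance $r$. Then

$$\|Vx-Vx'\|\le\|u-u'\|+5\kappa r\le2r.$$

By (13), the first components of $T^nx$ and $T^nx'$ differ by at most $|t-t'|+40\kappa r$. The second components differ by at most $\|u-u'\|+5\kappa r$. Thus $\|T^nx-T^nx'\|\le(1+45\kappa)r\le Lr$.

If $(t,u)$ is fixed, then $t\ge1$, so $u=Au$. Hence $u=0$ and $t\ge\psi(0)=b$. Conversely, $p=(b,0)$ is fixed. So $F(T)=\{p\}$.

We claim that $\|Tx-p\|\le\|x-p\|$ for all $x=(t,u)\in C$. For $t\ge1$ this is clear, since $T$ does not decrease the first component and $\|Au\|\le\|u\|$. For $t<1$ we have $\|Vx-u\|\le\|\Phi(t)\|\le5\kappa(1-t)$ and $\|Vx\|+\|u\|\le4\kappa$. Therefore

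$$\|Vx\|^2-\|u\|^2\le20\kappa^2(1-t)=2(b-1)(1-t)\le(b-t)^2-(b-1)^2.$$

Consequently $\|Tx-p\|^2\le(b-1)^2+\|Vx\|^2\le\|x-p\|^2$. Thus all $G_n$ and $\theta_n$ vanish, and (i) is proved.

Finally, let $x=(t,u)=\xi_n+s(1,g_{n+1})$ with $0\le s\le h_n$. This point lies on the segment from $\xi_n$ to $(1,\omega_n)$, hence in $C$, and

$$u+\Phi(t)=t_ng_n+sg_{n+1}+(\eta_n-s)g_{n+1}+\rho_n=\omega_n+\rho_n\in B.$$

By (9), $\psi(\omega_n)=1$. So (12) and (13) give

$$T^n\big(\xi_n+s(1,g_{n+1})\big)=(1,\omega_n)=\xi_n+d_n\qquad(0\le s\le h_n). \tag{14}$$

*Step 4. The parameters.* Take $\alpha_0=\beta_0=1/2$. For $n\ge1$, take

$$\beta_n=1-\frac1{n+4},\qquad\alpha_n=\beta_n(2-\beta_n-2c_n)\qquad\text{in Case I},$$

$$\alpha_n=(1-2c_n)\frac{\|d_n\|^2}{\|\xi_n+d_n\|^2}\qquad\text{in Case II}.$$

In Case I, $\beta_n\to1$, and (11) gives $0<\alpha_n\le(1-c_n)^2\le1-\delta$. In Case II, (7) gives $\langle\xi_n,d_n\rangle\ge0$, so $0<\alpha_n<1$ by (11). Moreover $\alpha_n\to0$ in that case, since $d_n\to0$ and $\|\xi_n+d_n\|\ge1$. Both choices are admissible.

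*Step 5. The algorithm produces $\{\xi_n\}$.* Since $T^0=I$ and $x_0=0$, we have $C_0=Q_0=C$ and $x_1=0=\xi_1$. Suppose that $x_n=\xi_n$ for some $n\ge1$.

In Case I, (14) with $s=0$ gives

$$z_n=\xi_n+(1-\beta_n)d_n=\xi_n+h_n(1,g_{n+1}).$$

In Case II, $z_n=\xi_n$. In both cases (14) yields $w_n=\xi_n+d_n$. The inequality in (5) therefore reads

$$\beta_n(2-\beta_n)\|d_n\|^2-2\beta_n\langle v-\xi_n,d_n\rangle\le\alpha_n\|d_n\|^2\qquad\text{in Case I},$$

$$\|d_n\|^2-2\langle v-\xi_n,d_n\rangle\le\alpha_n\|\xi_n+d_n\|^2\qquad\text{in Case II}.$$

With our parameters, each is equivalent to $\langle v-\xi_n,d_n\rangle\ge c_n\|d_n\|^2$. By (10), this says $\langle v-\xi_{n+1},d_n\rangle\ge0$. Since $d_n$ is a positive multiple of $\xi_{n+1}$,

$$C_n=\{v\in C:\langle v-\xi_{n+1},\xi_{n+1}\rangle\ge0\}.$$

Lemma 2.2 gives $P_{C_n}(0)=\xi_{n+1}$. This point also lies in $Q_n$, because (7) implies

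$$\langle\xi_{n+1},\xi_n\rangle=t_nt_{n+1}\big(1+\langle g_{n+1},g_n\rangle\big)\ge t_n^2\big(1+\|g_n\|^2\big)=\|\xi_n\|^2.$$

Hence $x_{n+1}=P_{C_n\cap Q_n}(0)=\xi_{n+1}$, which completes the induction.

Thus $x_n=t_n(1,g_n)\rightharpoonup(1,0)$, whereas the only fixed point is $(1+10\kappa^2,0)$. Since $\|x_n-(1,0)\|\to\kappa>0$, no subsequence converges strongly. This proves (ii). ∎
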